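# Neuro-Functional Connectivity Identifiability by One Integral

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why does maximizing a determinant recover the sensor matrix of a linear dynamical system? Huang et al. proved that it does when the matrix is non-negative and sufficiently scattered, leaving the decisive estimate to Hadamard's inequality. We show that it is enough to integrate $1-\|\mathbf{x}\|^2$ over the unit ball and over a linear image of the ball.

We offer (a) *Proof*: a self-contained argument in two displayed lines, with no determinant inequality, orthogonalization, eigenvalues, or induction; and (b) *Comparison*: a demonstration that the theorem implies Hadamard's inequality, so that a proof citing this inequality imports its main step.

## 1 Introduction

Functional connectivity describes how groups of neurons act together. To estimate it from magnetoencephalography recordings, Huang et al. [6] use the model

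$$
\mathbf{x}(t+1)=\mathbf{A}\mathbf{x}(t)+\mathbf{B}\mathbf{u}(t),\qquad \mathbf{y}(t)=\mathbf{C}\mathbf{x}(t). \tag{1.1}
$$

The stimulus $\mathbf{u}$ and the sensor readings $\mathbf{y}$ are observed, while the state $\mathbf{x}$ is hidden. A change of basis in the state space leaves the observations intact but alters the connectivity matrix $\mathbf{A}$. The main theorem of [6] removes this ambiguity: under a geometric condition on $\mathbf{C}$, determinant maximization finds the true basis, up to its order.

That proof is short because it quotes Hadamard's inequality. In this note we (a) prove the full theorem directly, in less space and without quoting any inequality; and (b) show that the quoted inequality carries the whole difficulty of the theorem.

## 2 Identifiability

**Notation** The true sensor matrix is $\mathbf{C}\in\mathbb{R}^{p\times n}$. We are given $\hat{\mathbf{C}}=\mathbf{C}\mathbf{G}$, where $\mathbf{G}$ is non-singular and unknown. As in [6], the columns of $\hat{\mathbf{C}}$ are scaled to sum to one. Matrix inequalities are entrywise, $\|\cdot\|$ is the Euclidean norm, and $\mathbf{e}_1,\dots,\mathbf{e}_n$ are the coordinate vectors.

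The estimate of $\mathbf{C}$ proposed in [6] is $\hat{\mathbf{C}}\mathbf{M}$, where $\mathbf{M}$ solves

$$
\underset{\mathbf{M}\in\mathbb{R}^{n\times n}}{\text{maximize}}\ \ |\det\mathbf{M}|\qquad\text{subject to}\quad \hat{\mathbf{C}}\mathbf{M}\ge 0,\quad \mathbf{M}^T\mathbf{1}=\mathbf{1}. \tag{2.2}
$$

Their assumption, with its cone notation written out, reads as follows.

**ASSUMPTION 1.** *Whenever $\mathbf{C}\mathbf{x}\ge0$,*

1. $\|\mathbf{x}\|\le\mathbf{1}^T\mathbf{x}$*;*
2. *this inequality is strict unless $\mathbf{x}=\lambda\mathbf{e}_i$ for some $i$ and some $\lambda\ge0$.*

**THEOREM 2.1** ([6, Theorem 2.1])**.** *Let $\mathbf{C}\ge0$ satisfy $\mathbf{C}^T\mathbf{1}=\mathbf{1}$ and Assumption 1. Then (2.2) attains its maximum, and for every maximizer $\mathbf{M}$, the matrix $\hat{\mathbf{C}}\mathbf{M}$ is a column permutation of $\mathbf{C}$.*

*Proof.* See Appendix A.

Assumption 1, now called the sufficiently scattered condition, originates in [7]. It was applied to volume minimization in [5, 9], and the argument of [6] was carried over to non-negative matrix factorization in [4]. Recent maximum-volume results either follow these arguments [11] or are deduced from earlier identifiability theorems [12].

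## 3 Proposed Method

**3.1 The idea** We keep the first step of [6]. In the true coordinates, a feasible point of (2.2) is a matrix $\mathbf{T}$ whose columns have length at most one. If $\mathbf{T}$ is non-singular and is not a permutation matrix, some column is strictly shorter.

Such a $\mathbf{T}$ moves the unit ball closer to the origin in mean square. But the ball is already packed as closely around the origin as its volume allows, so its image must have less volume. The function $1-\|\mathbf{x}\|^2$ turns this picture into a proof, because the ball is exactly the set where it is non-negative.

This device is classical. It is the simplest case of the bathtub principle [8, Theorem 1.14], and it is the reason that the ball has the smallest isotropic constant [10]. Integral proofs of Hadamard's inequality are also known, through Gaussian integrals [2, Chapter 2] and Gaussian entropy [3]. They are the closest relatives of our argument. None of these results is needed below, and we claim only the application of the device to identifiability.

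**3.2 Comparison with earlier proofs** Table 1 lists what each proof needs once the problem has been reduced to a statement about a ball. The second and third rows concern closely related volume criteria.

*Table 1: The main step in proofs of identifiability.*

| Proof | Main step |
|---|---|
| [4, 6] | Hadamard's inequality, quoted; its usual proof constructs a QR factorization by Gram–Schmidt |
| [9] | The sharp volume bound for simplices enclosing a ball, quoted with its equality case |
| [1] | The arithmetic–geometric mean inequality for the eigenvalues of a Gram matrix, with its equality case |
| Appendix A | The substitution $\mathbf{y}=\mathbf{T}\mathbf{x}$ in one integral |

The earlier proofs establish a bound and then examine when it is attained. Ours excludes every wrong solution by a single strict inequality. Its one analytic ingredient is that a linear map multiplies volumes by the absolute value of its determinant, the same fact that motivates (2.2).

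## 4 Conclusions

We set out to prove the identifiability theorem of [6] from first principles.

- *Proof*: the theorem follows from the symmetry of the ball and the sign of $1-\|\mathbf{x}\|^2$ (Appendix A).
- *Comparison*: the inequality quoted in the original proof is itself a consequence of the theorem (Appendix B). The argument given here includes that part of the work.

## A Proof of Theorem 2.1

*Proof.* Put $\mathbf{T}=\mathbf{G}\mathbf{M}$, so that $\hat{\mathbf{C}}\mathbf{M}=\mathbf{C}\mathbf{T}$. Since $\mathbf{G}^T\mathbf{1}=\mathbf{G}^T\mathbf{C}^T\mathbf{1}=\hat{\mathbf{C}}^T\mathbf{1}=\mathbf{1}$, problem (2.2) amounts to maximizing $|\det\mathbf{T}|$ subject to $\mathbf{C}\mathbf{T}\ge0$ and $\mathbf{T}^T\mathbf{1}=\mathbf{1}$. Permutation matrices are feasible and have value $1$. It therefore suffices to show that $|\det\mathbf{T}|<1$ for every other feasible non-singular $\mathbf{T}$.

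The columns $\mathbf{t}_j$ of such a matrix sum to one and are not all coordinate vectors. By Assumption 1, they all have length at most $1$, and at least one is shorter. Let $\Omega$ be the closed unit ball of $\mathbb{R}^n$. By symmetry, $x_ix_j$ integrates to zero over $\Omega$ for $i\ne j$, so

$$
\int_\Omega\|\mathbf{T}\mathbf{x}\|^2\,d\mathbf{x}=\sum_{j=1}^n\|\mathbf{t}_j\|^2\int_\Omega x_j^2\,d\mathbf{x}\;<\;\int_\Omega\|\mathbf{x}\|^2\,d\mathbf{x}. \tag{A.1}
$$

Hence, with $f(\mathbf{x})=1-\|\mathbf{x}\|^2$,

$$
0<\int_\Omega f\;<\;\int_\Omega f(\mathbf{T}\mathbf{x})\,d\mathbf{x}\;=\;\frac{1}{|\det\mathbf{T}|}\int_{\mathbf{T}\Omega}f\;\le\;\frac{1}{|\det\mathbf{T}|}\int_\Omega f, \tag{A.2}
$$

where the last step holds because $f\ge0$ on $\Omega$ and $f<0$ outside it. Thus $|\det\mathbf{T}|<1$. **QED**

*Remark.* Some later papers [1, 12] replace condition 2 by the weaker requirement that every orthogonal $\mathbf{Q}$ with $\mathbf{C}\mathbf{Q}\ge0$ be a permutation matrix. The same two lines cover this version. Condition 1 alone gives (A.1) and (A.2) with weak inequalities between the integrals, so $|\det\mathbf{T}|\le1$. If $|\det\mathbf{T}|=1$, then $\int_\Omega f-\int_{\mathbf{T}\Omega}f=0$. This difference is the integral of $|f|$ over the symmetric difference of $\Omega$ and $\mathbf{T}\Omega$, so the two solid ellipsoids coincide. Hence $\mathbf{T}$ is orthogonal, and therefore a permutation matrix.

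## B Hadamard's Inequality and Assumption 1

This appendix supports the comparison in §3.2 and plays no part in the proof above. It uses Weyl's theorem that every finitely generated convex cone has the form $\{\mathbf{x}\mid\mathbf{F}\mathbf{x}\ge0\}$ for some matrix $\mathbf{F}$ [13, Theorem 1.3].

**PROPOSITION B.1.** *Theorem 2.1 for $2n$ states implies Hadamard's inequality $|\det\mathbf{U}|\le\prod_j\|\mathbf{u}_j\|$ for every real $n\times n$ matrix $\mathbf{U}$ with columns $\mathbf{u}_j$.*

*Proof.* Dividing column $j$ by $\|\mathbf{u}_j\|+\delta$ and letting $\delta\downarrow0$, we see that it suffices to prove $|\det\mathbf{U}|\le1$ when all $\|\mathbf{u}_j\|<1$. Set

$$
\mathbf{T}=\frac12\begin{bmatrix}\mathbf{I}+\mathbf{U}&\mathbf{I}-\mathbf{U}\\ \mathbf{I}-\mathbf{U}&\mathbf{I}+\mathbf{U}\end{bmatrix}.
$$

This matrix fixes $(\mathbf{z},\mathbf{z})$ and sends $(\mathbf{z},-\mathbf{z})$ to $(\mathbf{U}\mathbf{z},-\mathbf{U}\mathbf{z})$, so $\det\mathbf{T}=\det\mathbf{U}$. Its columns $\mathbf{t}_j$ and $\mathbf{t}_{n+j}$ each sum to one and have squared length $(1+\|\mathbf{u}_j\|^2)/2<1$.

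Let $\mathcal{P}=\{\mathbf{x}\mid\mathbf{F}\mathbf{x}\ge0\}$ be the cone generated by the coordinate vectors of $\mathbb{R}^{2n}$ and the columns of $\mathbf{T}$. For small $\varepsilon>0$, the row vector $\mathbf{1}^T-\varepsilon\mathbf{1}^T\mathbf{F}$ is positive on every generator. Append this row to $\varepsilon\mathbf{F}$ to form $\mathbf{C}$. Then $\mathbf{C}^T\mathbf{1}=\mathbf{1}$ and $\{\mathbf{x}\mid\mathbf{C}\mathbf{x}\ge0\}=\mathcal{P}$. Also $\mathbf{C}\ge0$, since every $\mathbf{e}_i$ lies in $\mathcal{P}$.

Any $\mathbf{x}\in\mathcal{P}$ can be written as $\boldsymbol{\alpha}+\mathbf{T}\boldsymbol{\beta}$ with $\boldsymbol{\alpha},\boldsymbol{\beta}\ge0$, and then

$$
\|\mathbf{x}\|\le\|\boldsymbol{\alpha}\|+\sum_j\beta_j\|\mathbf{t}_j\|\le\mathbf{1}^T\boldsymbol{\alpha}+\mathbf{1}^T\boldsymbol{\beta}=\mathbf{1}^T\mathbf{x}.
$$

Equality requires that $\boldsymbol{\beta}=0$ and that $\boldsymbol{\alpha}$ have at most one non-zero entry. So $\mathbf{C}$ satisfies Assumption 1. With $\hat{\mathbf{C}}=\mathbf{C}$, the matrix $\mathbf{T}$ is feasible for (2.2). Condition 1 applied to $\pm\mathbf{x}$ shows that $\mathbf{C}\mathbf{x}=0$ only for $\mathbf{x}=0$, so by Theorem 2.1 the maximizers are permutation matrices. Hence $|\det\mathbf{U}|=|\det\mathbf{T}|\le1$. **QED**

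## References

[1] M. Abdolali, G. Barbarino, and N. Gillis. Dual simplex volume maximization for simplex-structured matrix factorization. arXiv:2403.20197, 2024.

[2] E. F. Beckenbach and R. Bellman. *Inequalities*. Springer, 1961.

[3] T. M. Cover and A. El Gamal. An information-theoretic proof of Hadamard's inequality. *IEEE Trans. on Information Theory*, 29(6):930–931, 1983.

[4] X. Fu, K. Huang, and N. D. Sidiropoulos. On identifiability of nonnegative matrix factorization. *IEEE Signal Processing Letters*, 25(3), 2018. arXiv:1709.00614.

[5] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos. Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain. *IEEE Trans. on Signal Processing*, 63(9), 2015.

[6] K. Huang, N. D. Sidiropoulos, E. E. Papalexakis, C. Faloutsos, P. P. Talukdar, and T. M. Mitchell. Principled neuro-functional connectivity discovery. In *SIAM International Conference on Data Mining*, 2015.

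[7] K. Huang, N. D. Sidiropoulos, and A. Swami. Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition. *IEEE Trans. on Signal Processing*, 62(1):211–224, 2014.

[8] E. H. Lieb and M. Loss. *Analysis*. American Mathematical Society, 2nd edition, 2001.

[9] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no pure-pixel case. arXiv:1406.5273, 2014.

[10] V. D. Milman and A. Pajor. Isotropic position and inertia ellipsoids and zonoids of the unit ball of a normed $n$-dimensional space. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, pages 64–104. Springer, 1989.

[11] Q. Qi, Z. Chen, and P. G. M. van der Heijden. Identification of NMF by choosing maximum-volume basis vectors. arXiv:2603.24227, 2026.

[12] O. Vu Thanh and N. Gillis. Maximum-volume nonnegative matrix factorization. arXiv:2602.04795, 2026.

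[13] G. M. Ziegler. *Lectures on Polytopes*. Springer, 1995.
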